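\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\lay}{\mathrm{lay}}
\newcommand{\ev}{\mathrm{ev}}

\title{Three Phases of Memory Allocation in Distributed Storage Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a file of $F$ packets that is encoded and stored, in whole packets, on a network with a limited budget. A receiver samples $r$ nodes independently and succeeds if their contents add up to at least $F$ packets. Write $F=qr+s$ with $0<s<r$, and let $\sigma^2=s(r-s)/r$. We assume $\sigma\ge C(q+1)$, where $C$ is an absolute constant that we do not compute. Under this assumption we find all optimal allocations, symmetric or not, at every budget too small for certain recovery. Let $\mu$ be the mean number of packets a receiver sees. For $\mu<F$ the file should be replicated. For $F<\mu<\mu^\star$ every node should store $q$ packets and the remaining $s$ should be replicated. For $\mu>\mu^\star$ the budget should be spread evenly. The second transition is at $\mu^\star=F+(0.3374\ldots+o(1))\sigma$ as $\sigma\to\infty$. The assumption cannot be weakened to $\sigma\ge\varepsilon(q+1)$ for small $\varepsilon$. Finally, for every sufficiently large fixed $F$, we find asymptotically optimal allocations in sparse random graphs of growing degree, even when the allocation may depend on the graph.
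\end{abstract}

\section{Introduction}

A storage network can keep a few complete copies of a file, or it can apply an MDS (Maximum Distance Separable) code and give a small share to many nodes. Naor and Roth~\cite{NR} studied the least memory with which every node can recover the file from its neighborhood. Leong, Dimakis and Ho~\cite{LDH} fixed the budget instead, and asked for the allocation that gives a random set of $r$ nodes the best chance of recovery.

Sardari, Restrepo, Fekri and Soljanin~\cite{SRFS} studied this question for a file of $F$ indivisible packets. They showed that in a large network it reduces to minimizing $\Pp(X_1+\dots+X_r<F)$ over i.i.d.\ nonnegative integer variables with a given mean. They optimized over symmetric allocations, in which all nonempty nodes store the same amount, and did the same in random graphs. They asked at which budget one should pass from minimal to maximal spreading, and whether anything other than these two is ever best. They left the optimum over all allocations open.

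The version in which nodes store arbitrary real amounts has since been solved. Alon et al.~\cite{AFH} related it to fractional matchings and to a conjecture of Samuels. \L uczak, Mieczkowska and \v Sileikis~\cite{LMS} conjectured the answer, and Chi, Sun and Wang~\cite{CSW} proved it: the nonempty nodes should all store $F$, or should all store $F/r$. Samuels' conjecture was proved by Ling~\cite{Ling} and refined by Han and Nie~\cite{HN}. The theorem of~\cite{CSW} settles the packet problem when $r$ divides $F$. It also shows that replication is optimal when a receiver sees at most $rF/(r+1/2)$ packets on average.

These results concern a threshold above the mean of the sum. Once a receiver sees $F$ packets on average, the real-valued problem becomes trivial, since storing $F/r$ on every node never fails. With whole packets this allocation is usually unavailable, and the least failure probability can stay near $1/e$. As we show, the switch to maximal spreading then takes place in this range, where the real-valued bounds say nothing. This is also the situation in the random graph model of~\cite{SRFS}, where $F$ is fixed and $r$ grows.

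In this paper we solve the packet problem at all budgets, under a condition on $r$ and $F$ stated in~\eqref{eq:hyp}. When $F<r$, the optimum jumps once, from full copies to single packets. When $F>r$, a third allocation, which is not symmetric, is optimal between the two extremes.

Some of our tools appear in the work above. The first-order condition, the mixing with full copies, and the count of samples with at most one large entry are used in~\cite{CSW}. The mean of the sum given failure is the parameter of~\cite{HN}, and infinitely divisible limits are used for the real-valued problem in~\cite{IKK}. The main additional steps here are an inequality obtained by exponential tilting, its combination with the Gaussian fluctuation that integrality forces, and two arguments that turn approximate structure into exact structure.

Section~\ref{sec:problem} gives the model and the main theorem, and Section~\ref{sec:proof} proves it. Section~\ref{sec:graphs} treats random graphs. Section~\ref{sec:conclusion} discusses the limits of the result.

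\section{File Allocation Problem}\label{sec:problem}

\subsection{Problem Statement}

An allocation places $x_i\in\{0,\dots,F\}$ coded packets on node $i$, where $x_1+\dots+x_n=T$. Its \emph{profile} is $\alpha=(\alpha_0,\dots,\alpha_F)$, where $\alpha_x$ is the fraction of nodes with $x$ packets. Let $X,X_1,\dots,X_r$ be independent with law $\alpha$, and put
\[
S=X_1+\dots+X_r,\qquad \varphi(\alpha)=\Pp(S<F).
\]
By~\cite[Lemma 2]{SRFS}, $\varphi(\alpha)$ differs by at most $(r-1)^2/n$ from the fraction of $r$-subsets that cannot recover the file. Following~\cite{SRFS}, we minimize $\varphi$ over all laws $\alpha$ on $\{0,\dots,F\}$ with a given mean $c=T/n$. We call a minimizer \emph{optimal}.

Our notation is as follows.
\begin{itemize}
\item[-] $\mu=rc=\E S$ is the (normalized) budget.
\item[-] $F=qr+s$ with integers $q\ge0$ and $0<s<r$, and $\sigma^2=s(r-s)/r$. Thus $\sigma^{-2}=s^{-1}+(r-s)^{-1}$.
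\item[-] $\Phi$ is the standard normal distribution function, and $z_\star=0.33747\ldots$ solves $\Phi(-z_\star)=1/e$.
\end{itemize}
If $\mu\ge(q+1)r$, every node can store $q+1$ packets and recovery is certain. We therefore assume $0<\mu<(q+1)r$.

\subsection{Main Result}

A profile with two values is determined by its mean. We need three such profiles, the last two for $\mu\ge qr$.
\begin{itemize}
\item[-] \emph{Replication} has values $\{0,F\}$ and fails with probability $\varphi_\rep=(1-c/F)^r$.
\item[-] The \emph{layered} profile has values $\{q,q+s\}$ and fails with probability $\varphi_\lay=(1-(c-q)/s)^r$.
\item[-] The \emph{even} profile has values $\{q,q+1\}$ and fails with probability $\varphi_\ev=\Pp(\mathrm{Bin}(r,c-q)<s)$.
\end{itemize}
The first two coincide when $q=0$.

For $s\ge2$ the last two probabilities cross exactly once. Indeed, put $\theta=c-q\in[0,1]$. The ratio of their derivatives is a constant times $\theta^{s-1}(1-\theta)^{r-s}/(1-\theta/s)^{r-1}$. Its $(r-1)$th root is a concave function divided by an affine one, and it vanishes at both ends. So $\varphi_\ev-\varphi_\lay$ increases, decreases, and increases again. It is zero at $\theta=0$ and negative at $\theta=1$, and hence has one zero in between.

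Let $\mu^\star$ be the budget at this zero. If $\mu=F+z\sigma$ and $\sigma\to\infty$, then $\varphi_\lay\to1/e$ and $\varphi_\ev\to\Phi(-z)$. Therefore
\begin{equation}\label{eq:mustar}
\mu^\star=F+(z_\star+o(1))\,\sigma\qquad(\sigma\to\infty).
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds whenever
\begin{equation}\label{eq:hyp}
\sigma\ge C(q+1).
\end{equation}
\begin{itemize}
\item[(a)] For $0<\mu<F$, replication is the unique optimal profile.
\item[(b)] For $F<\mu<\mu^\star$, the layered profile is the unique optimal profile.
\item[(c)] For $\mu^\star<\mu<(q+1)r$, the even profile is the unique optimal profile.
\end{itemize}
At $\mu=F$ the optimal profiles are those with values $\{b,F-(r-1)b\}$, $b=0,\dots,q$. At $\mu=\mu^\star$ they are the layered and the even profile.
\end{theorem}

The proof occupies Section~\ref{sec:proof}. Condition~\eqref{eq:hyp} holds when $2C^2\le F\le r-2C^2$. If $s/r$ is bounded away from $0$ and $1$, it holds for large $r$ and file sizes up to a constant multiple of $r^{3/2}$.

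The theorem also describes large finite networks. Fix $r$ and $F$ satisfying~\eqref{eq:hyp}, and let $n\to\infty$ with $rT/n\to\mu$. By the approximation above and compactness, the profiles of the allocations that maximize the number of successful $r$-subsets approach those listed.

\section{Proof of the Main Result}\label{sec:proof}

Until the last subsection, $\alpha$ is an optimal profile with $F\le\mu<(q+1)r$, so that $q<c<q+1$. Its failure probability $\varphi$ is positive, because $\Pp(X\le q)>0$. Let $Y$ be the number of missing packets $F-S$, conditioned on the failure event $A=\{S<F\}$. We write
\begin{gather*}
\delta=\mu-F,\qquad D=\E Y,\qquad d=D+\delta,\qquad v=\Var Y,\\
V=\Var S,\qquad M(t)=\E e^{tY},\qquad \psi=-\log\varphi.
\end{gather*}
We first derive two constraints on these quantities. We then distinguish whether $D$ is of order $\sigma$ or much larger. The first case leads to the even profile and the second to the layered one.

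\subsection{Two Constraints on an Optimal Profile}

Let $G(x)=\Pp(X_1+\dots+X_{r-1}+x<F)$.

\begin{lemma}\label{lem:first}
There is $L>0$ such that
\begin{equation}\label{eq:line}
G(x)\ge\varphi\cdot\frac{L+c-x}{L}
\end{equation}
for all integers $x\ge0$, with equality on the support of $\alpha$. Moreover $X\le L+c$, $V=Ld$, $L\le2D$, and
\begin{equation}\label{eq:cdf}
\Pp(Y\le y)\le\frac yL\quad(y\ge0),\qquad
\Pp(Y\le x)\ge\frac{x-c}{L}\quad(\alpha_x>0).
\end{equation}
\end{lemma}

\begin{proof}
The gradient of the polynomial $\varphi(\alpha)$ is $rG$. So $\alpha$ minimizes $\sum_x\beta_xG(x)$ over profiles $\beta$ with mean $c$. By linear programming duality, $G$ has an affine minorant on $\{0,\dots,F\}$ that equals $G$ on the support. Its value at $c$ is $\E G(X)=\varphi$, and its slope is negative because $G(F)=0$. This gives~\eqref{eq:line}, and $X\le L+c$ follows from $G\ge0$.

Next,
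\[
\varphi d=-\Cov(S,\mathbb I_A)=-r\Cov(X,G(X))=\varphi V/L.
\]
For an integer $y\ge0$ we have $\varphi\,\Pp(Y>y)=\E G(X+y)$. This is at least $\varphi(1-y/L)$ and at most $G(y)$, which proves~\eqref{eq:cdf}. Integrating the first bound in~\eqref{eq:cdf} gives $D\ge L/2$.
\end{proof}

\begin{lemma}\label{lem:tilt}
We have $D\le L+c$. If $D>c$, then
\begin{equation}\label{eq:tilt}
\psi\le d\int_0^\infty\frac{e^{tc}}{M(t)}\,dt
\qquad\text{and}\qquad
\Bigl(1-\frac cD\Bigr)^2\psi^2\max\{D^2+v,\;D(L+c)\}\le d^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $X'$ be a further independent copy of $X$, and let $B=\{S<F\le S-X_r+X'\}$. Then
\begin{equation}\label{eq:cov}
-\Cov(S,\mathbb I_A)=r\,\E[(X'-X_r)\mathbb I_A]=r\,\E[(X'-X_r)\mathbb I_B],
\end{equation}
since $A\setminus B$ is invariant under the exchange of $X_r$ and $X'$. On $B$ we have $X'>X_r$ and $0\le S+X'-F\le L+c$. Let $\Delta$ have the law of $S+X'-F$ under the probability measure with density proportional to $(X'-X_r)\mathbb I_B$, and put $\omega=\E\Delta$.

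Let $\Lambda(t)=\E e^{-tX}$, and let $\varphi_t$ be the failure probability of the tilted profile $\alpha_xe^{-tx}/\Lambda(t)$. The derivative of $\varphi_t$ is the quantity~\eqref{eq:cov} computed for the tilted profile. Hence
\[
\varphi_t=\frac{\varphi\,e^{-tF}M(t)}{\Lambda(t)^r},\qquad
\varphi_t'=\frac{\varphi\,d\,e^{-tF}\,\E e^{-t\Delta}}{\Lambda(t)^{r+1}},\qquad
(\log\varphi_t)'=\frac{d\;\E e^{-t\Delta}}{\Lambda(t)M(t)}.
\]
Computing $(\log\varphi_t)''$ at $0$ from the first and from the third formula gives $v-V=d(c-\omega-D)$. Since $V=Ld$,
\begin{equation}\label{eq:Lc}
L+c=D+\omega+v/d\ge D.
\end{equation}
The least value of $X$ is at most $q$, so $\varphi_t\to1$ as $t\to\infty$. Integrating the third formula and using $\Lambda(t)\ge e^{-tc}$, we get
\begin{equation}\label{eq:int}
\psi\le d\int_0^\infty\frac{e^{tc}\,\E e^{-t\Delta}}{M(t)}\,dt.
\end{equation}
This proves the first inequality in~\eqref{eq:tilt}.

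For the second, put $p=1-c/D$. Two uses of Jensen's inequality give $e^{-tc}M(t)\ge M(t)^p\ge M(pt)$. Also $\E e^{-t\Delta}\le\E e^{-pt\Delta}$. So~\eqref{eq:int} yields
\[
p\,\psi\le d\int_0^\infty\frac{\E e^{-t\Delta}}{M(t)}\,dt.
\]
Let $H=D+v/D$, the mean of the size-biased law of $Y$. Jensen's inequality for $y\mapsto(e^{ty}-1)/y$ under that law gives
\[
M(t)\ge M_0(t):=1+\frac DH(e^{tH}-1),\qquad
\int_0^\infty\frac{dt}{M_0(t)}=\frac{\log(H/D)}{H-D}\le\frac1{\sqrt{DH}},
\]
where the quotient means $1/D$ if $H=D$. By~\eqref{eq:Lc} and $d\ge D$ we have $\Delta\le L+c\le H+\omega$. Convexity then gives
\[
\E e^{-t\Delta}\le h(t):=1-\frac{\omega}{H+\omega}\bigl(1-e^{-t(H+\omega)}\bigr).
\]
The function $h$ is nonincreasing and $e^{tH}/M_0(t)$ is nondecreasing. They are therefore negatively correlated under the density $He^{-tH}$, and
\[
\int_0^\infty\frac{h}{M_0}\le\int_0^\infty\frac1{M_0}\int_0^\infty h(t)He^{-tH}dt
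\le\frac1{\sqrt{DH}}\cdot\frac{2H}{2H+\omega}\le\frac1{\sqrt{D(H+\omega)}}.
\]
Finally, $D(H+\omega)$ is at least $D^2+v$ and at least $D(L+c)$.
\end{proof}

\subsection{The Gaussian Scale}

From now on we consider a sequence of instances with $\sigma/(q+1)\to\infty$, each with an optimal profile as above. All asymptotic notation refers to this sequence. Note that $c=o(\sigma)$ and $r\to\infty$.

We use the following standard limit twice. Let $\tau$ be a scale with $c=o(\tau)$, $L=O(\tau)$ and $V=O(\tau^2)$. Place mass $r\alpha_x(x-c)^2/\tau^2$ at the point $(x-c)/\tau$, for each $x$. These measures have bounded mass and bounded support, so a subsequence converges weakly to a measure $\kappa$ on $[0,\infty)$. The moment generating function of $(S-\mu)/\tau$ then converges, for all real $t$, to
\begin{equation}\label{eq:mgf}
\exp\int\frac{e^{tx}-1-tx}{x^2}\,\kappa(dx).
\end{equation}
The limit law is infinitely divisible and has an independent Gaussian summand of variance $\kappa(\{0\})$.

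\begin{lemma}\label{lem:limit}
Suppose $\delta=O(\sigma)$ and $L=O(\sigma)$. Along a subsequence there are $w\ge1$ and $z\ge0$ such that $\delta/(w\sigma)\to z$ and $(S-\mu)/(w\sigma)$ converges in law to $Z+J$. Here $Z$ is standard normal, and $J$ is centered and independent of $Z$. Denote limits in the unit $w\sigma$ by bars. Then $\bar Y$ has density
\begin{equation}\label{eq:density}
g(y)=\frac1{\bar L}\,e^{-y^2/2}\,\E e^{Uy}\qquad(y>0),
\end{equation}
where $U$ is a random variable with $\E U=-z$, and $U$ is constant only if $J=0$. Moreover $\bar V=1+\Var J$, $\bar d=\bar D+z$, and
\begin{equation}\label{eq:limtilt}
\bar\psi\le\bar d\int_0^\infty\frac{dt}{\E e^{t\bar Y}},\qquad
\bar\psi^2\max\{\bar D^2+\bar v,\;\bar D\bar L\}\le\bar d^{\,2}.
\end{equation}
\end{lemma}

\begin{proof}
We have $V=L(D+\delta)=O(\sigma^2)$, so we may take $\tau=\sigma$ in~\eqref{eq:mgf}. We first show that $w^2:=\kappa(\{0\})\ge1$.

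Fix $\varepsilon>0$ and let $\tilde X=\min\{X,\lfloor\varepsilon\sigma\rfloor\}$. Then
\[
r\,\E(X-\tilde X)\le V/(\lfloor\varepsilon\sigma\rfloor-c)=O(\sigma),
\]
so $\theta=\E\tilde X-q$ satisfies $r\theta=s+O(\sigma)$. Since $\tilde X$ is an integer, $(\tilde X-q)(\tilde X-q-1)\ge0$. Taking expectations gives $\Var\tilde X\ge\theta(1-\theta)$, and hence
\[
r\,\E\min\{(X-c)^2,\varepsilon^2\sigma^2\}\ge r\Var\tilde X\ge(1-o(1))\sigma^2.
\]
Thus $\int\min\{1,\varepsilon^2/x^2\}\,\kappa(dx)\ge1$. Letting $\varepsilon\to0$ gives $w\ge1$.

Now change the unit to $w\sigma$, and let $\nu$ be the part of the rescaled measure $\kappa$ on $(0,\infty)$. Its mass is $\Var J=\bar V-1$. The variable $Z+J$ has a smooth positive density $f$, and $\bar Y$ is $-z-Z-J$ conditioned to be positive. All moments and exponential moments converge. In particular $\bar D>0$ and $\bar L=\bar V/\bar d>0$. The bounds~\eqref{eq:limtilt} follow from Lemma~\ref{lem:tilt} by dominated convergence, since $e^{tc}/M(t)\le e^{-t(D-c)}$.

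Let $U$ have the law of $-z-J$ reweighted by $u\mapsto e^{-u^2/2}$. Then $g(y)=g(0)e^{-y^2/2}\E e^{Uy}$. It remains to find $g(0)$ and $\E U=g'(0)/g(0)$. Differentiating~\eqref{eq:mgf} and inverting the transform gives
\begin{equation}\label{eq:stein}
-af(a)=f'(a)+\int\frac{f(a)-f(a-x)}{x}\,\nu(dx).
\end{equation}
By~\eqref{eq:cdf}, $\Pp(\bar Y\le y)\le y/\bar L$ for $y\ge0$, with equality on the support of $\nu$. Integrating~\eqref{eq:stein} over $a<-z$ and dividing by $\bar\varphi$, we obtain
\[
\bar d=g(0)+\int\frac{\Pp(\bar Y\le x)}{x}\,\nu(dx)=g(0)+\frac{\bar V-1}{\bar L}.
\]
Hence $g(0)=1/\bar L$. Every $x>0$ in the support of $\nu$ minimizes $y/\bar L-\Pp(\bar Y\le y)$, so $g(x)=1/\bar L=g(0)$. The integral in~\eqref{eq:stein} therefore vanishes at $a=-z$, and $g'(0)=-zg(0)$.
\end{proof}

To use~\eqref{eq:density} we need some facts about the truncated normal law. Let $Y_u$ have the density $g_u(y)=e^{uy-y^2/2}/R(u)$ on $y>0$, where $R(u)=\Phi(u)/\Phi'(u)$. The function $R$ is increasing and strictly convex. Put $\lambda_u=1/R(u)$ and $\psi_u=-\log\Phi(u)$. The mean and variance of $Y_u$ are $D_u=u+\lambda_u$ and $v_u=1-\lambda_uD_u$. The derivatives with respect to $u$ are
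\[
\psi_u'=-\lambda_u,\qquad\lambda_u'=-\lambda_uD_u,\qquad D_u'=v_u,\qquad v_u'=\lambda_u(D_u^2-v_u).
\]
We use the values
\begin{gather*}
R(-z_\star)=0.9761\ldots,\qquad D_{-z_\star}=0.6869\ldots,\qquad v_{-z_\star}=0.296\ldots,\\
\lambda_2=0.055247\ldots,\qquad\psi_2=0.023012\ldots.
\end{gather*}

\begin{lemma}\label{lem:gauss}
In Lemma~\ref{lem:limit}, if $z\le z_\star$ and $\bar\psi\ge1$, then $J=0$ and $z=z_\star$.
\end{lemma}

\begin{proof}
Only limits occur in this proof, so we omit the bars. The ratio $g/g_{-z}$ is proportional to $\E e^{(U+z)y}$. This is nondecreasing for $y\ge0$, and strictly increasing unless $J=0$. So $D\ge D_{-z}\ge D_{-z_\star}$, with equality throughout only if $J=0$ and $z=z_\star$. Suppose then that $D=D_u$ for some $u>-z_\star$. We derive a contradiction from $\psi\ge1$ and $d\le D+z_\star$.

\emph{Case 1: $u\le2$.} The densities $g$ and $g_u$ have the same mean, and $g/g_u$ is convex. So, unless they coincide, the set where $g<g_u$ is a bounded interval. Subtracting from $e^{ty}$ its chord over this interval shows that
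\[
\E e^{tY}\ge\E e^{tY_u}=\lambda_u/\lambda_{u+t}.
\]
The first bound in~\eqref{eq:limtilt} now gives $1\le(D_u+z_\star)\psi_u/\lambda_u$. It therefore suffices to prove that
\[
\zeta(u):=\lambda_u-(D_u+z_\star)\psi_u>0\qquad(-z_\star<u\le2).
\]
We have $\zeta(-z_\star)=0$ and $\zeta(2)>0.0001$. Also
\[
\bigl(e^{-z_\star u}\zeta(u)\bigr)'=-e^{-z_\star u}\psi_u\,\eta(u),\qquad
\eta(u):=v_u-z_\star(D_u+z_\star),
\]
and $\eta(-z_\star)<0$. At a zero of $\eta$ we have $D_u\eta'(u)=P(D_u)$, where
\[
P(x)=(1-\ell)(x^2-\ell)-z_\star\ell x,\qquad\ell=z_\star(x+z_\star).
\]
This cubic has a negative leading coefficient, and $P(0)<0$, $P(0.686)>0.001$, $P(2.06)>0.09$. Its roots thus lie in $(-\infty,0)$, $(0,0.686)$ and $(2.06,\infty)$, so $P>0$ on $[D_{-z_\star},D_2]$. Hence $\eta$ changes sign at most once on $[-z_\star,2]$, from negative to positive. So $e^{-z_\star u}\zeta(u)$ first increases strictly and afterwards can only decrease. By its values at the endpoints, it is positive on $(-z_\star,2]$.

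\emph{Case 2: $u>2$.} Now $D>2.055$, and the second bound in~\eqref{eq:limtilt} gives
\begin{equation}\label{eq:vupper}
v\le0.675D+0.114,\qquad L\le(D+0.3375)^2/D.
\end{equation}
We show that~\eqref{eq:density} forces a larger variance. Put $y_0=D+3/4>2.8$ and
\[
Q(a)=\int_0^\infty\bigl((y-y_0)^2-0.63\bigr)e^{ay-y^2/2}\,dy.
\]

We claim that $Q$ is convex. This means $\E(W-y_0)^2\ge0.63$ whenever $W$ has density proportional to $y^2e^{ay-y^2/2}$ on $y>0$. Let $k_a=\E Y_a^2=1+aD_a$. Integration by parts gives $\E W=a+2D_a/k_a$. It also shows that the logarithmic derivative $2/W+a-W$ of the density has mean $0$, variance $1+2/k_a$, and covariance $-1$ with $W$. By the Cauchy--Schwarz inequality, $\Var W\ge k_a/(k_a+2)$. Both $k_a$ and $\E W$ increase with $a$, and
\[
\begin{array}{c|ccc}
a&0&1&1.5\\\hline
\E W\le&1.60&2.13&2.45\\
k_a/(k_a+2)\ge&0.33&0.53&0.63
\end{array}
\]
On the ranges $a\le0$, $0\le a\le1$, $1\le a\le1.5$ and $a\ge1.5$, the quantity $\Var W+(y_0-\E W)^2$ is therefore at least $1.44$, $0.77$, $0.65$ and $0.63$, respectively. This proves the claim.

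Also $Q'(-z_\star)>0$, because the density proportional to $ye^{-z_\star y-y^2/2}$ has mean below $1.6$. Jensen's inequality gives $\E Q(U)\ge Q(-z)\ge Q(-z_\star)$. By~\eqref{eq:density} and~\eqref{eq:vupper},
\[
v+\frac9{16}-0.63=\frac{\E Q(U)}L\ge0.976\,D\,\frac{(D+0.063)^2-0.334}{(D+0.3375)^2}.
\]
The last fraction increases with $D$ and exceeds $0.725$ at $D=2.055$. Hence $v\ge0.707D+0.067$, which contradicts~\eqref{eq:vupper} for $D>2.055$.
\end{proof}

\subsection{Exactness of the Even Profile}

A limit theorem cannot detect a small fraction of nodes with a different load. The next lemma excludes such nodes. Let $V_\ev=r(c-q)(q+1-c)$, the variance of $S$ under the even profile.

\begin{lemma}\label{lem:even}
Suppose $\limsup L/\sigma<1$ and $(1+c/L)(V-V_\ev)=o(\sigma^2)$. Then $\alpha$ is eventually the even profile.
\end{lemma}

\begin{proof}
We have $V-V_\ev=r\,\E(X-q)(X-q-1)$, and $(x-q)(x-q-1)$ is at least the distance from the integer $x$ to $\{q,q+1\}$. By Lemma~\ref{lem:first},
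\[
\Pp(X_i=x\mid A)=\alpha_xG(x)/\varphi\le(1+c/L)\alpha_x.
\]
So, given $A$, the sum of the distances from the $X_i$ to $\{q,q+1\}$ has mean $o(\sigma^2)$. Given $A$, we also have $S-qr=s-Y$ with $\E Y\le L+c=O(\sigma)$.

Let $N_0$ and $N_1$ count the entries $X_i$ equal to $q$ and to $q+1$. Since $\sigma^2\le\min\{s,r-s\}$, it follows that $N_0/(r-s)$ and $N_1/s$ tend to $1$ in mean, given $A$. Put
\[
a_j=\E[N_j\mid A]=r\alpha_{q+j}G(q+j)/\varphi\qquad(j=0,1).
\]
Then $a_0\sim r-s$ and $a_1\sim s$. In particular, $q$ and $q+1$ belong to the support.

Suppose the support contains $x=q+1+y$ with $y\ge1$. Then $y\le L+c<\sigma$. Replace $y+1$ entries equal to $q+1$ by one entry $x$ and $y$ entries $q$. This preserves $S$ and is injective on vectors of counts. The quantity $r\alpha_xG(x)/\varphi$ is the mean number of entries $x$ given $A$, so comparing multinomial probabilities gives
\[
\frac{rG(x)}\varphi\ge\frac{\alpha_q^{\,y}}{\alpha_{q+1}^{\,y+1}}\;
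\E\Bigl[\frac{N_1(N_1-1)\cdots(N_1-y)}{(N_0+1)\cdots(N_0+y)}\Bigm|A\Bigr].
\]
The denominator is at most $(N_0+(y+1)/2)^y$. By pairing factors, the numerator is at least $\Gamma^{y+1}$, where $\Gamma=\sqrt{N_1(N_1-y)_+}$. We have $N_1-\Gamma\le y$ always, and $N_1-\Gamma\le(1+o(1))y/2$ when $N_1\ge s/2$. Hence $\E[\Gamma\mid A]\ge a_1-(1+o(1))y/2$.

The function $(\xi_1,\xi_2)\mapsto\xi_1^{y+1}/\xi_2^y$ is convex. Jensen's inequality and $1/a_0+1/a_1\sim\sigma^{-2}$ therefore give
\[
G(x)\ge\frac{G(q+1)^{y+1}}{G(q)^y}\exp\Bigl(-(1+o(1))\frac{y(y+1)}{2\sigma^2}\Bigr).
\]
On the other hand, on the support $G(x)$ is proportional to $L+c-x$, and the logarithm of this function has second derivative at most $-(L+c)^{-2}$ on $[0,L+c)$. Thus
\[
G(x)\le\frac{G(q+1)^{y+1}}{G(q)^y}\exp\Bigl(-\frac{y(y+1)}{2(L+c)^2}\Bigr).
\]
The two bounds are incompatible, since $\limsup(L+c)/\sigma<1$. A support point $x=q-y$ is excluded in the same way, with the roles of $q$ and $q+1$ exchanged.
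\end{proof}

\subsection{Exactness of the Layered Profile}

Let $W$ be a sum of independent centered variables, each bounded by $K$ in absolute value. Then $\E W^4\le3(\E W^2)^2+K^2\E W^2$. H\"older's inequality $(\E W^2)^3\le(\E|W|)^2\E W^4$ gives
\begin{equation}\label{eq:moment}
\E W^2\le\E|W|\,\sqrt{3\,\E W^2+K^2}.
\end{equation}

\begin{lemma}\label{lem:layer}
Suppose $F\le\mu\le\mu^\star$ and $D/\sigma\to\infty$. Then eventually $\alpha$ has values $\{b,F-(r-1)b\}$ for some $b\in\{0,\dots,q\}$, and $b=q$ if $\mu>F$.
\end{lemma}

\begin{proof}
Put $\rho_0=1+\delta/s$, which tends to $1$ by~\eqref{eq:mustar}. Optimality gives $\varphi\le\varphi_\lay=(1-\rho_0/r)^r$, so $\psi\ge1$. By Lemma~\ref{lem:tilt}, $v=O(\sigma D)$ and $L=D+O(\sigma)$. Hence $V=Ld\sim D^2$.

For a support point $x<D$, Chebyshev's inequality and~\eqref{eq:cdf} give $(x-c)(D-x)^2\le vL=o(D^3)$. Every support point is also at most $L+c$. So each is, uniformly, either $o(D)$ or $(1+o(1))D$. We call these values small and large.

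Take $\tau=D$ in~\eqref{eq:mgf}. Any limit $\kappa$ has mass $1$ and is concentrated on $\{0,1\}$. An atom at $0$ would give $Y/D$ a limit with a density, whereas $v=o(D^2)$. So $\kappa$ is the unit mass at $1$. Let $X^-$ and $X^+$ denote $X$ conditioned to be small and large. We have shown that
\[
\rho:=r\,\Pp(X\text{ is large})\to1,\qquad V^-:=r\Var X^-=o(D^2).
\]

Put $b=\E X^-$, $a=F-rb$ and $s'=s-a=r(b-q)$. With independent summands, let
\[
W=X^-_1+\dots+X^-_{r-1}+X^+-F,\qquad m=\E W,\qquad\gamma=\E|W|,\qquad\pi=\Pp(W<0).
\]
Then $a+m=\E X^+-b\sim D$, and the budget constraint reads $\rho(a+m)=a+\delta$. Hence $a\sim D$, $m=o(a)$, and
\begin{equation}\label{eq:rho}
\rho-\rho_0=\frac{\delta s'/s-\rho_0m}{a+m}.
\end{equation}
We count the failures with no large entry, using Chebyshev's inequality, and those with exactly one:
\[
(1-\rho_0/r)^r\ge\varphi\ge(1-\rho/r)^r\bigl(1-V^-/a^2+\rho\pi\bigr).
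\]
By the mean value theorem, $(1-\rho_0/r)^r/(1-\rho/r)^r=1+(1+o(1))(\rho-\rho_0)$. Substituting~\eqref{eq:rho} gives
\begin{equation}\label{eq:balance}
(1+o(1))\,a\pi+\rho_0m\le\delta s'/s+(1+o(1))\,V^-/a.
\end{equation}

Apply~\eqref{eq:moment} to $W-m$, for which $K=o(a)$, $\Var W=o(a^2)$ and $\E|W-m|\le2\gamma$. This gives $\Var W\le o(1)\,a\gamma$. Since $m^2\le|m|\gamma$, also $\E W^2\le o(1)\,a\gamma$. Writing $W_-=\max\{-W,0\}$, we get
\[
V^-/a\le o(1)\,\gamma,\qquad\E W_-\le\sqrt{\pi\,\E W^2}\le o(1)\,(a\pi+\gamma).
\]
As $m=\gamma-2\E W_-$, inequality~\eqref{eq:balance} becomes
\begin{equation}\label{eq:gamma}
(1-o(1))(a\pi+\gamma)\le\delta s'/s.
\end{equation}

Suppose $\delta s'>0$ along a subsequence. Then $0<s'<s$. Put $\sigma_1^2=s'(r-s')/r$. We have $\sigma^2s'/s\le\sigma_1^2$, so~\eqref{eq:mustar} and~\eqref{eq:gamma} give
\[
\gamma\le(z_\star+o(1))\min\{\sigma_1,\;\sigma_1^2/\sigma\}.
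\]
Integrality gives a lower bound. A convex function lies, at every integer, on or above its chord through $q$ and $q+1$. So $\gamma$ does not increase if we replace each $X_i^-$ by a variable on $\{q,q+1\}$ with the same mean, and $X^+$ by its mean. Let $B,B'$ be independent $\mathrm{Bin}(r-1,s'/r)$ variables. By the triangle inequality and~\eqref{eq:moment},
\[
\gamma\ge\min_{x\in\mathbb R}\E|B-x|\ge\tfrac12\,\E|B-B'|\ge(1-o(1))\frac{\sigma_1^2}{\sqrt{6\sigma_1^2+1}}.
\]
If $\sigma_1$ is bounded along a further subsequence, the two bounds conflict because $\sigma\to\infty$. If $\sigma_1\to\infty$, they conflict because $z_\star<1/\sqrt6$.

So eventually $\delta s'\le0$, and~\eqref{eq:gamma} forces $\gamma=0$ and $\delta s'=0$. Then $W=0$ almost surely, which means $X^-=b$ and $X^+=F-(r-1)b$. We have $b\le q$ because $a>0$. If $\delta>0$, then $s'=0$ and $b=q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

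We treat three ranges of the budget and take $C$ large enough for all of them.

\emph{The range $F\le\mu\le\mu^\star$.} We claim that for large $C$ every optimal profile is even or has the form in Lemma~\ref{lem:layer}. Otherwise there is a sequence of counterexamples with $\sigma/(q+1)\to\infty$. By Lemma~\ref{lem:layer}, $D=O(\sigma)$, and so $L\le2D=O(\sigma)$.

Apply Lemma~\ref{lem:limit}. We have $z\le z_\star/w$ by~\eqref{eq:mustar}, and $\bar\psi\ge1$ because $\varphi\le\varphi_\lay<1/e$. Lemma~\ref{lem:gauss} gives $J=0$ and $z=z_\star$, and hence $w=1$. It follows that $V\sim\sigma^2\sim V_\ev$. Integrating~\eqref{eq:density} gives $L/\sigma\to R(-z_\star)<1$. By Lemma~\ref{lem:even} the profile is eventually even, a contradiction.

Now $\varphi_\ev>\varphi_\lay$ for $\mu<\mu^\star$, and at $\mu=F$ all the listed profiles fail with probability $(1-1/r)^r$. This proves (b) and the two boundary cases.

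\emph{The range $\mu<F$.} Mix an optimal profile with the point mass at $F$, with the weight $\varepsilon>0$ that raises the budget to $F$. This multiplies the failure probability by $(1-\varepsilon)^r$. Since $(1-\varepsilon)(1-c/F)=1-1/r$ and $\varphi\le\varphi_\rep$, the mixture fails with probability at most $(1-1/r)^r$. So it is optimal at $\mu=F$. It has an atom at $F$, so its values are $\{0,F\}$. This proves (a).

\emph{The range $\mu>\mu^\star$.} Suppose a profile that is not even is optimal at some budget $\mu_1\in(\mu^\star,(q+1)r)$. Minimize $\varphi(\alpha)/\varphi_\ev$ over all profiles with budget in $[\mu^\star,\mu_1]$, where $\varphi_\ev$ is taken at the budget of $\alpha$. Some minimizer $\alpha$ is not even and has budget $\mu>\mu^\star$. Indeed, if the minimum is below $1$, every minimizer has these properties, and otherwise the given profile does.

This $\alpha$ is optimal at its own budget. Move it towards the point mass at a support point $x<c$. By Lemma~\ref{lem:first}, $\log\varphi$ grows at rate $r(c-x)/L$. By differentiating the binomial law, $\log\varphi_\ev$ grows at rate $r(c-x)d_\ev/V_\ev$, where $d_\ev\ge\delta$ is the value of $d$ for the even profile. The ratio cannot decrease, so
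\begin{equation}\label{eq:slope}
L\le V_\ev/d_\ev.
\end{equation}
Assume that such profiles exist along a sequence with $\sigma/(q+1)\to\infty$. We may assume that $\delta/\sigma\to z_0\in[z_\star,\infty]$.

Let $z_0=\infty$. Since $V_\ev=(s+\delta)(r-s-\delta)/r\le\sigma^2+\delta$, inequality~\eqref{eq:slope} gives $L=o(\sigma)$. It also gives $V=L(\delta+D)\le V_\ev+L(L+c)$. Hence
\[
(1+c/L)(V-V_\ev)\le(L+c)^2=o(\sigma^2).
\]

Let $z_0<\infty$. By the central limit theorem, $V_\ev/(\sigma d_\ev)\to R(-z_0)$, so Lemma~\ref{lem:limit} applies. By~\eqref{eq:slope}, \eqref{eq:density} and Jensen's inequality,
\[
R(-z_0)\ge\lim L/\sigma=w\,\E R(U)\ge w\,R(-z_0/w)\ge R(-z_0).
\]
Equality forces $J=0$ and $w=1$. So $V\sim\sigma^2\sim V_\ev$ and $L/\sigma\to R(-z_0)\in(0,1)$.

In both cases Lemma~\ref{lem:even} shows that $\alpha$ is eventually even. This contradiction proves (c) and completes the proof of the theorem.\hfill$\square$

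\section{Optimal Allocation in Random Graphs}\label{sec:graphs}

In a random graph of large degree, the number of packets near a node is approximately compound Poisson~\cite{SRFS}. We first state the form that Theorem~\ref{thm:main} takes for such variables. Let
\[
\Pi(\mu)=\max\bigl\{1-e^{-\mu/F},\;\Pp(\mathrm{Poisson}(\mu)\ge F)\bigr\}.
\]

\begin{corollary}\label{cor:poisson}
Let $F\ge2C^2$, and let $N_1,\dots,N_F$ be independent Poisson variables with $\sum_jj\,\E N_j=\mu$. Then
\[
\Pp\Bigl(\sum_jjN_j\ge F\Bigr)\le\Pi(\mu).
\]
The bound is attained by using only $j=F$ or only $j=1$.
\end{corollary}

\begin{proof}
For $r\ge2F$ we have $q=0$ and $\sigma^2\ge F/2$, so~\eqref{eq:hyp} holds. For large $r$, take $\alpha_j=\E N_j/r$ for $j\ge1$. Theorem~\ref{thm:main} gives $\varphi(\alpha)\ge\min\{\varphi_\rep,\varphi_\ev\}$. Let $r\to\infty$.
\end{proof}

A node of a graph is successful if it and its neighbors together store at least $F$ packets. In the next theorem the allocation may be chosen after the graph is seen. The connected random graphs of logarithmic degree in~\cite{SRFS} are a special case.

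\begin{theorem}\label{thm:graph}
Fix $F\ge2C^2$ and $\mu>0$. Let $p\to0$ and $np\to\infty$, and let $T=\lfloor\mu/p\rfloor$. The largest fraction of successful nodes in $G(n,p)$, over all allocations of at most $T$ packets, converges in probability to $\Pi(\mu)$. It is asymptotically attained by storing $\lfloor T/F\rfloor$ full copies or by storing one packet on each of $T$ nodes.
\end{theorem}

\begin{proof}
Fix an allocation. At most $T=o(n)$ nodes are nonempty. The empty nodes succeed independently, each with probability $\Pp(\sum_ix_iB_i\ge F)$, where the $B_i$ are independent Bernoulli$(p)$ variables. Replacing each $B_i$ by a Poisson$(p)$ variable changes this probability by at most $Tp^2=o(1)$. Since $\Pi$ is increasing, Corollary~\ref{cor:poisson} bounds it by $\Pi(\mu)+o(1)$.

By Hoeffding's inequality, the successful fraction exceeds $\Pi(\mu)+\varepsilon$ with probability at most $e^{-\varepsilon^2n}$ for large $n$, uniformly over allocations. There are at most $\binom{n+T}{T}=e^{o(n)}$ allocations, so a union bound proves the upper bound. The law of large numbers for the two stated allocations proves the lower bound.
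\end{proof}

\section{Remarks and Conclusion}\label{sec:conclusion}

Under~\eqref{eq:hyp}, Theorem~\ref{thm:main} answers both questions of~\cite{SRFS}. The switch to maximal spreading occurs exactly at $\mu^\star$. For $F<r$, only minimal and maximal spreading are ever optimal. For $F>r$, the layered profile is optimal in between, and no symmetric allocation is optimal for $F<\mu<(q+1)r$. The advantage of the layered profile over replication is strict but small, since both fail with probability $1/e+O(1/\sigma)$ in that phase.

The comparison of $\sigma$ with $q$ in~\eqref{eq:hyp} is needed, up to the constant. Suppose $\sigma\ge6$ and $q\ge20\sigma$, and take
\[
\alpha_0=\frac{2\sigma}{rq},\qquad\alpha_{q+1}=\frac{s+2\sigma}r,\qquad\alpha_q=1-\alpha_0-\alpha_{q+1}.
\]
This profile has budget $\mu=F$. It fails only if some entry is $0$ or fewer than $s$ entries equal $q+1$. By Cantelli's inequality,
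\[
\varphi\le\frac{2\sigma}q+\frac{\sigma^2+2\sigma}{5\sigma^2+2\sigma}\le0.35<(1-1/r)^r,
\]
where we used $r\ge4\sigma^2\ge144$. So the conclusion of Theorem~\ref{thm:main} is false for these parameters.

Two problems remain. We have not determined the optimum when $q$ is comparable to $\sigma$ or larger. Also, our proof uses compactness and gives no value for $C$, so it does not cover small files. We conjecture that the better of replication and even spreading is optimal for every $F<r$, which would extend Corollary~\ref{cor:poisson} and Theorem~\ref{thm:graph} to all $F$.

\end{document}
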